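# A Short Convergence Proof for Federated Learning over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng et al. gave a convergence bound for nonconvex Federated Learning (FL) in which the server schedules clients at random over unreliable links and reuses the last upload of every absent client. This paper gives a short, self-contained proof of that bound. We apply the smoothness inequality at the current model twice, once toward the next model and once toward the previous one. In a suitable weighted sum of the two inequalities, all stale gradients cancel in expectation, and what remains telescopes. The age of a gradient never enters the argument. The resulting bound is slightly stronger than the original: it controls the average squared gradient norm, has smaller constants, and drops the mean-staleness term.**

***Index Terms*—Federated learning, unreliable links, random scheduling, stale gradients, convergence analysis.**

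## I. Introduction

In Federated Learning (FL), a server trains a model on data that remain with its clients [2]. Over a wireless network, links fail and channels are few, so most clients are absent from any given round. The server can compensate by storing each client's latest upload and using it until a new one arrives. Its update then mixes gradients of many ages, each correlated with the current model, and a convergence proof has to control this mixture.

Feng, Arafa, Chen, Zhao, Quek, and Yang [1] studied this scheme for nonconvex losses with local stochastic gradient steps. Their main result, [1, Theorem 1], is an explicit $\mathcal O(1/\sqrt T)$ bound for $T$ rounds of Random Scheduling (RS). That theorem is the subject of this paper.

### A. Related Works

Reuse of stored gradients under random sampling underlies the stochastic average gradient (SAG) method [3]. Federated versions were analyzed in [4] and [5], whose nonconvex results assume a bound on how long a client can be absent. Under RS, absences can be arbitrarily long. The proof in [1] therefore expands the update over the geometric distribution of the staleness. It compares each old gradient with the current one along the intervening trajectory, treats never-selected clients separately, and estimates the resulting double sum. A recent short analysis of SAG [6] instead bounds all delays with high probability and builds a Lyapunov function from a window of past steps. It concerns exact component gradients without local steps.

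A second line of work interprets staleness as momentum, starting with asynchronous training [7]. The closest precursor of our argument is Yang et al. [8, Lemma 1], who observed that gradient reuse in FL produces a momentum recursion in expectation. Our identity (6) is a form of their observation. Their convergence proof is brief, but it controls the stale term by assuming that past and present gradients are positively aligned, and their clients evaluate all gradients at the global model. Neither restriction is present in [1].

For momentum methods themselves, nonconvex analyses commonly introduce an auxiliary sequence of iterates [9]–[11] or unroll the momentum into a geometric sum [12]. Trading a momentum term for a difference of consecutive function values is also a known idea. It appears in the convex analysis of Ghadimi et al. [13] and in the weakly convex analysis of Mai and Johansson [14, Lemma 3.1], in both cases as part of a larger Lyapunov argument.

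### B. Research Objectives and Contributions

Our objective is to prove [1, Theorem 1] with little more work than is needed for ordinary stochastic gradient descent. There are two contributions.

- We show that a forward and a backward application of smoothness, with weights $1$ and $1-\beta$, remove the stored gradients exactly. Here $\beta$ is the participation probability. The proof needs no staleness distribution, delay bound, concentration inequality, or auxiliary sequence of models.
- We obtain the theorem for every horizon, number of local steps, and participation probability, with a bound that is term by term no larger than the original.

The variants for age-based scheduling and explicit momentum, [1, Theorems 2–4], are separate statements and are not treated here.

Section II describes the model, Section III states and discusses the results, and Section IV concludes. The complete convergence proof is in Appendices A and B.

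## II. System Model

We use the model of [1]. There are $K$ clients, and client $k$ holds a finite dataset $\mathcal D_k$ with empirical loss $f_k:\mathbb R^d\to\mathbb R$. The objective is

$$f(\boldsymbol w)=\sum_{k=1}^K p_kf_k(\boldsymbol w),\qquad p_k=\frac{|\mathcal D_k|}{\sum_j|\mathcal D_j|}, \tag{1}$$

and $\boldsymbol w^*$ denotes a minimizer. The gradient of the loss at a data point $\xi$ is written $\nabla f_k(\boldsymbol w;\xi)$. For $\xi$ uniform on $\mathcal D_k$, its mean is $\nabla f_k(\boldsymbol w)$.

---

**Algorithm 1** FL with stored gradients

**Input:** initial model $\boldsymbol w_0$, step size $\eta>0$, number of local steps $H\ge1$, and initial stored vectors $\boldsymbol g_{-1}^{(k)}$.

For $t=0,\dots,T-1$:

1. The server schedules a set $S_t$ of clients.

2. Each $k\in S_t$ starts at $\boldsymbol w_{t,0}^{(k)}=\boldsymbol w_t$, draws fresh independent uniform samples $\xi_{t,0}^{(k)},\dots,\xi_{t,H-1}^{(k)}$ from $\mathcal D_k$, and computes

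$$\boldsymbol w_{t,s+1}^{(k)}=\boldsymbol w_{t,s}^{(k)}-\eta\nabla f_k(\boldsymbol w_{t,s}^{(k)};\xi_{t,s}^{(k)}),\qquad \boldsymbol h_t^{(k)}=\sum_{s=0}^{H-1}\nabla f_k(\boldsymbol w_{t,s}^{(k)};\xi_{t,s}^{(k)}). \tag{2}$$

3. The server receives the uploads $\boldsymbol h_t^{(k)}$ and sets

$$\boldsymbol g_t^{(k)}=\begin{cases}\boldsymbol h_t^{(k)},&k\in S_t,\\ \boldsymbol g_{t-1}^{(k)},&k\notin S_t,\end{cases} \tag{3}$$

$$\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\sum_{k=1}^Kp_k\boldsymbol g_t^{(k)}. \tag{4}$$

---

The algorithm in [1] leaves the initial stored vectors unspecified. We allow any choice made before round $0$ with $\mathbb E\|\boldsymbol g_{-1}^{(k)}\|^2\le H^2C^2$, where $C$ is the gradient bound in Assumption 2 below. This covers both zero vectors and preliminary uploads computed from $\boldsymbol w_0$.

### A. Random Scheduling (RS)

In each round, each link works independently with probability $p\in(0,1]$. There are $N\ge1$ channels. If at most $N$ links work, all connected clients are scheduled. Otherwise $N$ of them are chosen uniformly. Thus $S_t$ is independent of the past and of all data samples. By symmetry, every client has the same participation probability

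$$\beta=\mathbb P(k\in S_t)=\frac{\mathbb E[\min\{B,N\}]}{K}\in(0,1],\qquad B\sim\mathrm{Binomial}(K,p). \tag{5}$$

## III. Analysis

### A. Preliminaries

*1) Refreshing a Stored Gradient:* For the analysis, define $\boldsymbol h_t^{(k)}$ by (2) for every client, scheduled or not. This does not change the iterates. The event $\{k\in S_t\}$ is independent of $(\boldsymbol w_t,\boldsymbol h_t^{(k)},\boldsymbol g_{t-1}^{(k)})$, so (3) gives

$$\mathbb E\,\varphi(\boldsymbol w_t,\boldsymbol g_t^{(k)})=\beta\,\mathbb E\,\varphi(\boldsymbol w_t,\boldsymbol h_t^{(k)})+(1-\beta)\,\mathbb E\,\varphi(\boldsymbol w_t,\boldsymbol g_{t-1}^{(k)}) \tag{6}$$

for every function $\varphi$ for which the expectations on the right are finite. We use no other property of the network.

*2) Assumptions:* The losses need not be convex.

**Assumption 1:** *For all $k$, $\boldsymbol w$, and $\boldsymbol v$,*

$$\|\nabla f_k(\boldsymbol w)-\nabla f_k(\boldsymbol v)\|\le L\|\boldsymbol w-\boldsymbol v\|. \tag{7}$$

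**Assumption 2:** *For all $k$ and $\boldsymbol w$, with $\xi$ uniform on $\mathcal D_k$,*

$$\mathbb E_\xi\|\nabla f_k(\boldsymbol w;\xi)\|^2\le C^2. \tag{8}$$

**Remark 1:** *In [1], the gradient bound is displayed as $\|\nabla f_k(\boldsymbol w)\|\le C$, but it is also applied to the sampled gradients, in (38) and (39) of that paper. Assumption 2 asks for that bound on sampled gradients only in mean square. Some such bound is necessary: Appendix C shows that the theorem is false if only the full gradients are bounded.*

By Jensen's inequality, (8) gives $\|\nabla f\|\le C$, so $f$ is $C$-Lipschitz. By (7), $\nabla f$ is $L$-Lipschitz, and integrating it along a segment gives the usual smoothness inequality

$$f(\boldsymbol v)-f(\boldsymbol w)\le\langle\nabla f(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac L2\|\boldsymbol v-\boldsymbol w\|^2. \tag{9}$$

### B. Convergence Analysis

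Set

$$\alpha=\eta H,\qquad \boldsymbol w_{-1}=\boldsymbol w_0+\eta\sum_{k=1}^Kp_k\boldsymbol g_{-1}^{(k)},\qquad F_t=\mathbb E f(\boldsymbol w_t)-f(\boldsymbol w^*)\ge0. \tag{10}$$

The definition of $\boldsymbol w_{-1}$ makes (4) valid for $t=-1$ as well. The analysis rests on one inequality between three consecutive losses.

**Lemma 1:** *Under RS and Assumptions 1 and 2, for every $\eta>0$ and $0\le t<T$,*

$$\alpha\beta\,\mathbb E\|\nabla f(\boldsymbol w_t)\|^2\le(F_t-F_{t+1})-(1-\beta)(F_{t-1}-F_t)+L\alpha^2C^2. \tag{11}$$

*Proof:* See Appendix A. □

In words, up to an error of $L\alpha^2C^2$, each round repeats a fraction $1-\beta$ of the previous round's progress and adds a fraction $\beta$ of the progress of a gradient step. Both differences in (11) telescope, which gives the convergence rate.

**Theorem 1:** *Under RS and Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 with $\eta=1/(H\sqrt T)$ satisfies*

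$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2\le\frac{f(\boldsymbol w_0)-f(\boldsymbol w^*)+LC^2}{\beta\sqrt T}+\frac{(1-\beta)C^2}{\beta T}. \tag{12}$$

*Proof:* See Appendix B. □

The bound in [1] is expressed through a staleness variable $\tau_R$ with $\mathbb P(\tau_R=l)=\beta(1-\beta)^l$ for $l\ge0$.

**Corollary 1 ([1, Theorem 1]):** *In the setting of Theorem 1,*

$$\min_{0\le t\le T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2\le\frac{f(\boldsymbol w_0)-f(\boldsymbol w^*)+\frac{LC^2}{H}\left(\mathbb E[\tau_R]+\frac32H\right)}{\beta\sqrt T}+\frac{C^2}{\beta T}. \tag{13}$$

*Proof:* The minimum is at most the average, $1\le\mathbb E[\tau_R]/H+3/2$, and $1-\beta\le1$. □

The network enters (12) only through $\beta$, so the two regimes identified in [1] can be read from (5).

a) As $p\to1$ with $N\le K$, we have $\beta\to N/K$, and additional channels improve the bound.

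b) As $p\to0$, we have $\beta/p\to1$ for every $N$, and additional channels have no effect to leading order.

**Remark 2:** *The proof also bypasses three problematic steps in [1, Appendix B]. Equation (40) there averages over the staleness with $\boldsymbol w_t$ held fixed, although both depend on the earlier schedules. Equation (42) takes the length of a global step to be $\eta\|\nabla f(\boldsymbol w_d)\|$, although the step aggregates $H$ stored stochastic gradients per client. Finally, (47) yields a last term $C^2/(\beta^2T)$ in place of the stated $C^2/(\beta T)$. Corollary 1 shows that the stated bound is nevertheless correct.*

## IV. Conclusion

Under random scheduling, each stored gradient survives a round with probability $1-\beta$. Its expected contribution to the next step is therefore $1-\beta$ times its contribution to the last one, and applying smoothness in both directions cancels it. This gives the convergence theorem of [1], slightly strengthened, from a single telescoping inequality. The cancellation uses a common participation probability that does not depend on the past, so it does not apply directly to age-based scheduling.

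## Appendix

### A. Proof of Lemma 1

*Step lengths.* By (8) and the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, a sum of $s$ sampled gradients has second moment at most $s^2C^2$. In particular, $\mathbb E\|\boldsymbol h_t^{(k)}\|^2\le H^2C^2$. The same bound holds for $\boldsymbol g_t^{(k)}$ by induction, using (6) with $\varphi(\boldsymbol w,\boldsymbol g)=\|\boldsymbol g\|^2$. Hence (2) and (4) give

$$\mathbb E\|\boldsymbol w_{t,s}^{(k)}-\boldsymbol w_t\|\le\eta sC,\qquad \mathbb E\|\boldsymbol w_{t\pm1}-\boldsymbol w_t\|^2\le\alpha^2C^2. \tag{14}$$

*Fresh gradients.* This is the standard estimate of local drift. The sample $\xi_{t,s}^{(k)}$ is independent of $(\boldsymbol w_t,\boldsymbol w_{t,s}^{(k)})$, so we may average over it first. Using (7), $\|\nabla f\|\le C$, and (14), we get

$$\begin{aligned}
\eta\sum_kp_k\,\mathbb E\langle\nabla f(\boldsymbol w_t),\boldsymbol h_t^{(k)}\rangle
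&=\eta\sum_{s=0}^{H-1}\sum_kp_k\,\mathbb E\langle\nabla f(\boldsymbol w_t),\nabla f_k(\boldsymbol w_{t,s}^{(k)})\rangle\\
&\ge\eta\sum_{s=0}^{H-1}\Big(\mathbb E\|\nabla f(\boldsymbol w_t)\|^2-L\eta sC^2\Big)\\
&\ge\alpha\,\mathbb E\|\nabla f(\boldsymbol w_t)\|^2-\tfrac12L\alpha^2C^2.
\end{aligned} \tag{15}$$

*Cancellation.* Apply (9) at $\boldsymbol w=\boldsymbol w_t$, first with $\boldsymbol v=\boldsymbol w_{t+1}$ and then with $\boldsymbol v=\boldsymbol w_{t-1}$. By (4) and (14),

$$\begin{aligned}
F_{t+1}-F_t&\le-\eta\sum_kp_k\,\mathbb E\langle\nabla f(\boldsymbol w_t),\boldsymbol g_t^{(k)}\rangle+\tfrac12L\alpha^2C^2,\\
F_{t-1}-F_t&\le+\eta\sum_kp_k\,\mathbb E\langle\nabla f(\boldsymbol w_t),\boldsymbol g_{t-1}^{(k)}\rangle+\tfrac12L\alpha^2C^2.
\end{aligned} \tag{16}$$

Add $1-\beta$ times the second line to the first. By (6) with $\varphi(\boldsymbol w,\boldsymbol g)=\langle\nabla f(\boldsymbol w),\boldsymbol g\rangle$, the stored gradients cancel, leaving

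$$F_{t+1}-F_t+(1-\beta)(F_{t-1}-F_t)\le-\beta\eta\sum_kp_k\,\mathbb E\langle\nabla f(\boldsymbol w_t),\boldsymbol h_t^{(k)}\rangle+\Big(1-\frac\beta2\Big)L\alpha^2C^2. \tag{17}$$

By (15), the right side is at most $-\alpha\beta\,\mathbb E\|\nabla f(\boldsymbol w_t)\|^2+L\alpha^2C^2$. This is (11). □

### B. Proof of Theorem 1

Summing (11) over $t=0,\dots,T-1$ gives

$$\begin{aligned}
\alpha\beta\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2
&\le F_0-F_T+(1-\beta)(F_{T-1}-F_{-1})+TL\alpha^2C^2\\
&\le F_0+(1-\beta)\alpha C^2+TL\alpha^2C^2.
\end{aligned} \tag{18}$$

The second line uses $F_{-1},F_T\ge0$ and $F_{T-1}\le F_T+\alpha C^2$, which follows from (14) because $f$ is $C$-Lipschitz. Dividing by $\alpha\beta T$ and setting $\alpha=1/\sqrt T$ gives (12). □

### C. The Example for Remark 1

This example plays no part in the proof above. Fix $K$, and take $d=H=N=p=1$, $w_0=1$, $\eta=1/\sqrt T$, and zero initial stored vectors. Give every client two data points, with losses $\sqrt{1+w^2}\pm3KTw$. Then $f_k(w)=f(w)=\sqrt{1+w^2}$, so the full gradients are $1$-Lipschitz and bounded by $1$. With $L=C=1$ and $\beta=1/K$, the right side of (13) tends to $0$ as $T\to\infty$.

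Let $\varepsilon_j\in\{\pm1\}$ be the sign sampled in round $j$. For $1\le t<T$,

$$w_t=1-\frac{3TZ_t+r_t}{\sqrt T},\qquad Z_t=\sum_{j<t}c_{j,t}\,\varepsilon_j,\qquad |r_t|\le t,$$

where the positive integer $c_{j,t}$ counts the rounds before $t$ in which the upload of round $j$ is used. These counts depend only on the schedule. Reversing $\varepsilon_0$ changes the integer $Z_t$, so $|Z_t|\ge1$ with probability at least $1/2$. On that event, $|w_t|\ge2\sqrt T-1\ge1$, and hence $f'(w_t)^2\ge1/2$. Since also $f'(w_0)^2=1/2$, the left side of (13) is at least $1/4$ for every $T$. Thus (13) fails for large $T$ if $C$ bounds only the full gradients.
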